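# The variance-penalized approximate partial AUC has no spurious local maxima over unrestricted scores

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The partial area under the ROC curve (pAUC) is often maximized through a smooth approximation. Komori and Eguchi showed that the supremum of their approximation equals the optimal pAUC. The approximation is not concave, and its thresholds move with the score function. The value of its supremum therefore does not tell us whether local improvement leads to a good score.

**Results:** We study the population approximate pAUC over all square-integrable scores, with a variance penalty of weight $\lambda\in(0,1]$. We allow any range of false positive rates, any class densities with a finite likelihood ratio, and a class of symmetric unimodal smoothing kernels that includes the normal and logistic ones. Let $\Gamma_\delta$ be the largest gain in the objective obtainable by changing the score by less than $\delta\le1$ at every point. We prove that the exact and approximate pAUC of every score are within
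$$C\{\sqrt\lambda+\Gamma_\delta/(\lambda\delta^2)\}$$
of the optimal pAUC, where $C$ does not depend on the densities. For the approximate pAUC, and ranges whose upper end is below 1, both terms have the best possible order. With ties at the thresholds treated as part of the optimization, every local maximum is global. The maximizing score is unique up to a constant and is a nondecreasing function of the likelihood ratio.

**Conclusions:** In this setting, local ascent that secures a fixed fraction of the available gain comes within $O(\sqrt\lambda)$ of the optimal pAUC from any starting score. With no penalty, or with a curvature penalty, a score of pAUC zero can be a local maximum.

## Background

In screening and diagnosis, often only a range $[\alpha_1,\alpha_2]$ of false positive rates is relevant, and performance is measured by the pAUC over that range [1]. The likelihood ratio $\Lambda$ is an optimal score for every range [2,3]. Since the empirical criterion is a step function, it is commonly smoothed by a normal or logistic distribution function [3,4].

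Komori and Eguchi [5] introduced a smoothed pAUC and a boosting algorithm for it. Their Theorem 1 makes two assertions. First, the smoothed pAUC increases strictly along $F+\gamma m(\Lambda)$, for any score $F$ and strictly increasing $m$. Second, it tends along this path to its supremum, which is the optimal pAUC. The theorem does not say how much can be gained in one step. It also does not cover a penalized objective, for which an arbitrarily large score is not an option.

Later theory has followed two lines. The first concerns scores that are already close to a *global* optimum of the surrogate. For the full AUC, consistency is known for many convex losses [6] and for symmetric losses such as the sigmoid [7], and there are quantitative bounds for several pairwise losses [8]. The second concerns optimization of pAUC surrogates, through convex upper bounds [9] or through algorithms that reach nearly critical points of nonconvex objectives [10,11]. Near-criticality does not by itself guarantee a good ranking, and pairwise training can stall while severe ranking errors remain [12]. We know of no earlier bound on the loss of pAUC in terms of the local behaviour of a nonconcave smoothed pAUC.

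In this paper we prove such a bound for the smoothed pAUC of [5] with a variance penalty. As in Theorem 1 of [5], we work with population quantities and do not restrict the form of the score. The main difficulty comes from the two thresholds. Subjects enter and leave the relevant range as the score changes, and the objective is discontinuous at ties. In fact no bound in terms of first derivatives alone is possible, so our bound uses steps of finite size.

The Methods section defines the objective and states the theorems. The Results and Discussion section shows that the bound is sharp and examines the role of the penalty. Complete proofs follow the Conclusions.

## Methods

### pAUC and approximate pAUC

#### Partial area under the ROC curve

Let $G_0$ and $G_1$ be the distributions of the markers for controls and cases, with densities $g_0,g_1$ on $\mathbb R^p$. We assume only that $g_0>0$ wherever $g_1>0$. Put
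$$\Lambda=g_1/g_0,\qquad \mu=(G_0+G_1)/2 .$$
A *score* is any $F\in L^2(\mu)$. Fix $0\le\alpha_1<\alpha_2\le1$ and write $a=\alpha_2-\alpha_1$.

Two thresholds divide the subjects into a top group, a band and a bottom group. To allow for ties, we define a *split* of $F$ to be a triple $w=(w_T,w_B,w_D)$ of nonnegative functions with sum 1 such that
$$\int w_T\,dG_0=\alpha_1,\qquad \int w_B\,dG_0=a,$$
and such that, for almost every pair $x,x'$ with $F(x)<F(x')$,
$$w_T(x)\{1-w_T(x')\}=0,\qquad w_D(x')\{1-w_D(x)\}=0. \tag{1}$$
Thus $w_T$ and $w_T+w_B$ are threshold tests based on $F$, of sizes $\alpha_1$ and $\alpha_2$. If $F$ has no ties, that is, if its distribution has no atoms, the split is unique.

For a function $H$, define
$$\mathrm{pAUC}_H(F,w)=a\int w_T\,dG_1+\iint H\{F(x)-F(x')\}\,w_B(x)w_B(x')\,dG_1(x)\,dG_0(x'). \tag{2}$$
When $H$ is the Heaviside function $H_0$, with $H_0(0)=1/2$, we write $\mathrm{pAUC}(F,w)$. This is the usual pAUC if $F$ has no ties, or if $w$ divides each set of ties in constant proportions. Its largest value, attained by $\Lambda$, is denoted by $\mathrm{pAUC}^*$.

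#### Approximate pAUC

From now on $H$ is the distribution function of a density $h$ that is positive, even, continuously differentiable and nonincreasing on $[0,\infty)$, with
$$h(z)+|\dot h(z)|=O(|z|^{-4})\qquad(|z|\to\infty).$$
Here $\dot h$ is the derivative of $h$. The normal and logistic distributions qualify. For $H(z)=\Phi(z/\sigma)$ and a score without ties, (2) is exactly the approximate pAUC of [5].

### Objective function

For $0<\lambda\le1$, our objective is
$$J(F,w)=\mathrm{pAUC}_H(F,w)-\frac\lambda2\operatorname{Var}_\mu(F).$$
The *local gain* at radius $\delta$ is
$$\Gamma_\delta(F,w)=\sup\{J(\tilde F,\tilde w)-J(F,w):\ \|\tilde F-F\|_\infty<\delta,\ \tilde w\text{ a split of }\tilde F\}.$$
A pair $(F,w)$ is a *local maximum* if $\Gamma_\delta(F,w)=0$ for some $\delta>0$.

The supremum is unchanged if $\tilde F$ is required to have no ties (see the remark after Lemma 1). For scores without ties, therefore, no convention about splits enters Theorem 1 below.

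### Relationship between pAUC and approximate pAUC

**Theorem 1.** *Under the assumptions above, there is a constant $C$, depending only on $H$ and $a$, such that for all $\lambda,\delta\in(0,1]$, every score $F$ and every split $w$ of $F$,*
$$0\le\frac{\mathrm{pAUC}^*-\mathrm{pAUC}(F,w)}2\le \mathrm{pAUC}^*-\mathrm{pAUC}_H(F,w)\le C\left\{\sqrt\lambda+\frac{\Gamma_\delta(F,w)}{\lambda\delta^2}\right\}. \tag{3}$$

In particular, a score that loses $\varepsilon\ge2C\sqrt\lambda$ in approximate pAUC admits a step of size less than $\delta$ with a gain of order at least $\lambda\delta^2\varepsilon$. This is a quantitative counterpart, for the penalized objective, of the ascent property in [5]. Applying (3) to near-maximizers and letting $\lambda\to0$ recovers the identity $\sup\mathrm{pAUC}_H=\mathrm{pAUC}^*$ of [5].

The local maxima themselves can be described exactly.

**Theorem 2.** *Under the same assumptions, for each $\lambda\in(0,1]$ there is a bounded nondecreasing function $f_\lambda$ such that the following are equivalent:*

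1. *$(F,w)$ is a local maximum of $J$;*
2. *$(F,w)$ is a global maximum of $J$;*
3. *$F-f_\lambda(\Lambda)$ is constant almost everywhere, and $w$ is a split of $\Lambda$.*

Every local maximum thus yields most powerful tests at both ends of the range, and reverses the likelihood ratio order of almost no pair. Splits are needed in this statement because the maximizing score is constant on the top group and on the bottom group.

**Corollary 1.** *Fix $\lambda,\delta,\theta\in(0,1]$. Let $(F_k,w_k)$, $k\ge0$, be any sequence with*
$$J(F_{k+1},w_{k+1})-J(F_k,w_k)\ge\theta\,\Gamma_\delta(F_k,w_k),$$
*and put $R_k=\mathrm{pAUC}^*-\mathrm{pAUC}(F_k,w_k)$. Then $\limsup_k R_k\le2C\sqrt\lambda$, and for every $n\ge1$,*
$$\frac1n\sum_{k<n}R_k\le2C\left\{\sqrt\lambda+\frac{1+\lambda\operatorname{Var}_\mu(F_0)}{\theta\lambda\delta^2n}\right\}.$$

For fixed $\delta,\theta,F_0$, the choice $\lambda=n^{-2/3}$ gives an average loss of $O(n^{-1/3})$, whatever the densities. The proofs are in Additional file 1.

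## Results and Discussion

### Sharpness of the bound

**Proposition 1.**

*(a) Let $\alpha_2<1$ and $0<\varepsilon<\min(1/2,1-\alpha_2)$. For all $\lambda,\delta\in(0,1]$ there are densities and a pair $(F,w)$ with*
$$\mathrm{pAUC}^*-\mathrm{pAUC}(F,w)=\mathrm{pAUC}^*-\mathrm{pAUC}_H(F,w)\ge a^2\varepsilon/2,\qquad \Gamma_\delta(F,w)\le3\varepsilon\lambda\delta^2 .$$
*Moreover, with $\lambda$ and these densities fixed, there are pairs with the same loss for which $\limsup_{\delta\to0}\Gamma_\delta/\delta$ is arbitrarily small.*

*(b) Let $g_1(x)=2x$ and $g_0(x)=2(1-x)$ on $(0,1)$. For every $\lambda\in(0,1]$, the maximizers of $J$ satisfy $\mathrm{pAUC}^*-\mathrm{pAUC}_H\ge c\sqrt\lambda$, where $c>0$ depends only on $H$ and $a$.*

Part (a), with $\varepsilon$ much larger than $\sqrt\lambda$, shows that the second term in (3) has the right dependence on $\Gamma_\delta$, $\lambda$ and $\delta$. It also shows that the local gain cannot be replaced by a derivative. Part (b) shows that the first term is needed for the approximate pAUC. We do not claim that $\sqrt\lambda$ is optimal for the exact pAUC.

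### Comparison with the curvature penalty

The objective in [5] penalizes squared second derivatives. That penalty cannot replace the variance in our theorems.

**Proposition 2.** *Let $\alpha_2<1$. There are densities on $[0,1]$ and a linear score $F$ with $\mathrm{pAUC}(F)=0$ that is a local maximum, in the supremum norm, of $\mathrm{pAUC}_H(F)-\lambda\int(d^2F/dx^2)^2dx$ for every $\lambda\ge0$.*

In this example the approximate pAUC is constant along $F+\gamma m(\Lambda)$ for small $\gamma$. The strictness asserted in Theorem 1 of [5] therefore needs an additional hypothesis when the range is partial. Our proofs do not use that theorem. The variance penalty removes this obstacle by drawing subjects outside the band towards the thresholds, where a small step can exchange them with subjects inside.

Both propositions are proved in Additional file 2.

### Origin of the methods

One ingredient of the proof is that a Laplacian whose weights decrease with distance generates an order-preserving evolution. In matrix form, this is the mechanism behind the spectral seriation theorem of Atkins, Boman and Hendrickson [13]. Testing a quadratic form against the residual from an invariant convex set is the idea of Ouhabaz's invariance criterion [14]; we use an $L^1$ version and prove what we need. We also use Ekeland's variational principle [15] and the purification theorem of Dvoretzky, Wald and Wolfowitz [16]. The factor 2 between the exact and approximate losses in (3) is the familiar pairwise comparison for symmetric losses (compare [7,8]). The new part of Theorem 1 is its last inequality.

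## Conclusions

With a variance penalty, the approximate pAUC has a single local maximum over unrestricted scores, up to additive constants and the allocation of ties in $\Lambda$. The gain available in a small neighbourhood of any score controls its loss of pAUC, uniformly over the class densities. These are population results. They do not cover the additive spline class or the one-basis-function updates of pAUCBoost, and they do not address sampling error.

## Additional material

### Additional file 1: Proofs of Theorems 1 and 2 and Corollary 1

Put $\eta=g_1/(g_0+g_1)$. Then $\eta<1$, $dG_1=2\eta\,d\mu$ and $dG_0=2(1-\eta)\,d\mu$, and $\eta$ is a strictly increasing function of $\Lambda$. The lemmas hold on any atomless probability space carrying such an $\eta$.

A prime denotes evaluation at a second point $x'$. Statements about points and pairs hold almost everywhere. Means, variances and covariances are under $\mu$, and $\bar F$ is the mean of $F$. The symbol $\lesssim$ hides a constant depending only on $H$ and $a$. For sets $A,A'$, put
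$$N(A,A')=\int_A\int_{A'}(\eta'-\eta)_+\,d\mu'\,d\mu .$$
This measures the error made by ranking $A$ above $A'$.

#### Splits and the loss of pAUC

Call a split a *partition* if it consists of the indicators of sets $T,B,D$. In that case $\mu(B)\ge a/2$.

**Lemma 1.**

*(a) Every split of $F$ can be replaced by a partition without changing the distribution of $F$ under any of the measures $w_TG_y$, $w_BG_y$, $w_DG_y$, $y=0,1$. In particular $J$ is unchanged.*

*(b) The maximum $\bar J(F)=\max_wJ(F,w)$ is attained, and $\bar J$ is upper semicontinuous under uniform convergence.*

*(c) Let $(T,B,D)$ be a partition for $F$, and let $Z=\{F=c\}$. A change of split can increase $\mathrm{pAUC}_H$ by either of the amounts*
$$2N(B\cap Z,D\cap Z)\int_BH(c-F)\,dG_0,\qquad 2N(T\cap Z,B\cap Z)\int_BH(F-c)\,dG_0 .$$

*Proof.* (a) By (1), a split takes fractional values on at most two level sets of $F$. The theorem of [16] states that, for finitely many finite atomless measures, nonnegative functions with sum 1 can be replaced by the indicators of a partition having the same integrals. Apply it to $G_0,G_1$ on each of these level sets.

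(b) Let $\|F_n-F\|_\infty\to0$, and let $w_n$ be a split of $F_n$. Pass to a subsequence along which $w_n\to w$ weakly in $L^2(\mu)$. A bounded kernel defines a compact operator, so bilinear integrals of the components of $w_n$ against such a kernel converge. The kernels $1\{F+\epsilon<F'\}$, $\epsilon>0$, show that $w$ satisfies (1). The size constraints also pass to the limit. Since $H$ is Lipschitz, the kernel in (2) gives $J(F_n,w_n)\to J(F,w)$. This proves both assertions.

(c) Define
$$p(x)=1_{B\cap Z}(x)\int_{D\cap Z}(1-\eta')1\{\eta'>\eta\}\,d\mu',\qquad 
\tilde p(x)=1_{D\cap Z}(x)\int_{B\cap Z}(1-\eta')1\{\eta'<\eta\}\,d\mu' .$$
Both take values in $[0,1]$, and direct calculation gives
$$\int(\tilde p-p)\,dG_0=0,\qquad \int(\tilde p-p)\,dG_1=2N(B\cap Z,D\cap Z).$$
Add $\tilde p-p$ to $w_B$ and subtract it from $w_D$. The result is a split, and the distribution of $F$ under $w_BG_0$ is unchanged. Now (2) equals $\int\{aw_T+w_BU(F)\}\,dG_1$, where $U(z)=\int_BH(z-F)\,dG_0$. This gives the first amount. The same exchange between $T$ and $B$ gives the second, because $a-U(c)=\int_BH(F-c)\,dG_0$. ∎

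*Remark.* Given a partition for a score $\tilde F$ on $\mathbb R^p$, consider $\tilde F+\epsilon(1_T-1_D)+\epsilon_1\arctan x_1$ with $0<\epsilon_1<\epsilon/4$. By Fubini's theorem it has no ties for almost every $\epsilon_1$, and its split is $(T,B,D)$. Letting $\epsilon\to0$ shows that scores without ties suffice in the definition of $\Gamma_\delta$.

Write $d\nu=w_B\,d\mu$, and define the error within the band by
$$\Delta(F)=4\iint_{\eta>\eta'}(\eta-\eta')H(F'-F)\,d\nu\,d\nu' .$$

**Lemma 2.** *We have $\mathrm{pAUC}_H(F,w)=Q(w)-\Delta(F)$, where $Q(w)\le\mathrm{pAUC}^*$ depends only on $w$. The first two inequalities of (3) hold. For a partition,*
$$\mathrm{pAUC}^*-Q(w)\lesssim N(T,B)+N(B,D).$$

*Proof.* Use $H(z)+H(-z)=1$ and $\eta(1-\eta')-\eta'(1-\eta)=\eta-\eta'$ to symmetrize (2):
$$\mathrm{pAUC}_H=a\int(w_T+\tfrac12w_B)\,dG_1+4\iint_{\eta>\eta'}(\eta-\eta')\{H(F-F')-\tfrac12\}\,d\nu\,d\nu'. \tag{4}$$
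Let $Q(w)$ be this expression with $H(F-F')$ replaced by 1. It is the pAUC of the randomized ranking that orders subjects first by group and then by $\eta$. By the Neyman–Pearson lemma, the ROC curve of that ranking lies below that of $\Lambda$. Hence $Q(w)\le\mathrm{pAUC}^*$.

Identity (4) also holds for $H_0$, and $0\le H_0\le2H$. This gives the first two inequalities of (3).

For a partition, the loss in pAUC of the ranking just described is at most its loss in full AUC. By (4) for $H_0$ and the full range, the latter loss equals $4\{N(T,B)+N(B,D)+N(T,D)\}$. Finally, the triangle inequality through a point of $B$ gives $\mu(B)N(T,D)\le N(T,B)+N(B,D)$. ∎

#### Nearly stationary pairs

In Lemmas 3–6 we assume that $w=(T,B,D)$ is a partition attaining $\bar J(F)$, and that for some $s\ge0$ and $\rho\in(0,1]$,
$$\bar J(\tilde F)\le\bar J(F)+s\|\tilde F-F\|_\infty\qquad\text{whenever }\|\tilde F-F\|_\infty\le\rho. \tag{5}$$
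Let $c_2$ and $c_1$ be the essential infimum and supremum of $F$ on $B$, and put $Z_i=\{F=c_i\}$. If $c_2$ or $c_1$ is infinite, then $D$ or $T$, respectively, is null, and that end can be ignored.

Call a bounded function $v$ *admissible* if $v(x)\ge v(x')$ whenever $F(x)=F(x')$ and $x$ is in a higher group than $x'$. Bounded functions of $F$ are admissible, and so are sums of admissible functions. By Lemma 1(c) and the optimality of $w$, the function $\eta$ is admissible. (If $T$ and $D$ share a level, compare them through $B$.) Hence every bounded nondecreasing function of $\eta$ is admissible.

Define
$$Lf(x)=4\int h(F-F')(f-f')\,d\nu',$$
$$\mathcal E(f,v)=\int v\,Lf\,d\nu=2\iint h(F-F')(f-f')(v-v')\,d\nu\,d\nu' .$$

**Lemma 3.** *For every admissible $v$,*
$$\mathcal E(\eta,v)-\lambda\operatorname{Cov}(F,v)\le s\|v\|_\infty. \tag{6}$$
*Consequently, with $S=\int_B(F-c_2)\,d\mu$,*
$$\lambda E|F-\bar F|\lesssim\sqrt\lambda+s, \tag{7}$$
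$$\lambda\Big\{\mu(F<c_2)\,S+\mu(B)\int(c_2-F)_+\,d\mu\Big\}\le s. \tag{8}$$

*Proof.* Choose $k_2$ separating the values of $v$ on $D\cap Z_2$ from those on $(B\cup T)\cap Z_2$. Choose $k_1$ separating its values on $(B\cup D)\cap Z_1$ from those on $T\cap Z_1$. We may take $|k_i|\le\|v\|_\infty$. If $c_1=c_2$, then $k_2\le k_1$.

For large $n$, let $v_n$ equal $k_i$ on $\{0<|F-c_i|<1/n\}$ and equal $v$ elsewhere. If $c_1=c_2$, use $k_2$ below that level and $k_1$ above it. For small $\gamma>0$, the partition $w$ is a split of $F+\gamma v_n$, with thresholds $c_i+\gamma k_i$. Differentiating at $\gamma=0$ and using (4) and (5) gives (6) for $v_n$. Dominated convergence gives it for $v$.

For $R>0$, let $F_R$ be $F-\bar F$ truncated to $[-R,R]$. Taking $v=-F_R$ gives
$$\lambda E\{(F-\bar F)F_R\}\le Rs+2\sup_z|z|h(z).$$
Since $R|F-\bar F|\le(F-\bar F)F_R+R^2$, the choice $R=\lambda^{-1/2}$ proves (7).

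For (8), take $v=1\{F<c_2\}$. It vanishes on $B$, and
$$-\operatorname{Cov}(F,v)=\iint_{F<c_2\le F'}(F'-F)\,d\mu\,d\mu'.$$
Restricting $x'$ to $B$ gives (8). ∎

We next construct a direction that corrects the order within the band without increasing the penalty. Let $\mathcal K$ be the closed convex cone of functions $\psi\in L^1(\nu)$ such that $\psi\le\psi'$ whenever $F<F'$. Choose $\phi\in\mathcal K$ nearest to $\eta$ in $L^1(\nu)$, with $0\le\phi\le1$. Such a function exists by truncation and weak compactness in $L^2(\nu)$. Put $e=\eta-\phi$ and $\|e\|_1=\int|e|\,d\nu$.

There is a function $u$ on $B$ with $|u|\le1$ such that
$$\int u\psi\,d\nu\le0\quad(\psi\in\mathcal K),\qquad \int u\phi\,d\nu=0,\qquad ue=|e|. \tag{9}$$
Indeed, if $e=0$, take $u=0$. Otherwise, separate $\mathcal K$ from the open ball of radius $\|e\|_1$ about $\eta$ by the Hahn–Banach theorem. This gives $u$ with $|u|\le 1$, the first property in (9), and $\int u\eta\,d\nu\ge\|e\|_1$. Equality must then hold throughout
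$$\|e\|_1\ge\int ue\,d\nu\ge\int u\eta\,d\nu\ge\|e\|_1,$$
which gives the other two properties. Extend $u$ by zero outside $B$.

**Lemma 4.** *The function $u$ is admissible, $\mathcal E(\eta,u)\ge0$ and $\operatorname{Cov}(F,u)\le0$. Moreover,*
$$I:=\iint_{F>F'}(\eta'-\eta)_+\,d\nu\,d\nu'\le\|e\|_1\lesssim\lambda+s/\lambda .$$
*If $s=0$, then $e=0$.*

*Proof.* **Step 1: signs.** The cone contains the constants and the functions $1\{F>y\}$. Hence
$$\int u\,d\nu=0,\qquad M(y):=-\int_{F>y}u\,d\nu\ge0,\qquad K:=\int M(y)\,dy=-\operatorname{Cov}(F,u)\ge0 .$$
It also contains $-1_A$ for $A\subset B\cap Z_2$ and $1_A$ for $A\subset B\cap Z_1$. Thus $u\ge0$ on $B\cap Z_2$ and $u\le0$ on $B\cap Z_1$, so $u$ is admissible.

**Step 2: invariance of the cone.** Suppose $F(x)<F(x')$. For $y\in B$, write $h_x=h\{F(x)-F(y)\}$ and $h_{x'}=h\{F(x')-F(y)\}$. We claim that
$$h_{x'}\{\phi(x')-\phi(y)\}-h_x\{\phi(x)-\phi(y)\}\le h(0)\{\phi(x')-\phi(x)\}.$$
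There are three cases.

- If $\phi(y)<\phi(x)$, then $F(y)\le F(x)$. So $h_{x'}\le h_x$, and the claim follows.
- If $\phi(y)>\phi(x')$, then $F(y)\ge F(x')$. So $h_x\le h_{x'}$, and the claim follows.
- If $\phi(x)\le\phi(y)\le\phi(x')$, bound both weights by $h(0)$.

Integration over $y$ shows that $\phi-L\phi/\{4h(0)\}\in\mathcal K$. By (9), $\mathcal E(\phi,u)\ge0$.

Define
$$q(z)=\int h(z-F)\,d\nu,\qquad k(z)=\int h(z-F)u\,d\nu,$$
so that $|k|\le q$. Since $ue=|e|$,
$$\mathcal E(e,u)=4\int\{|e|\,q(F)-e\,k(F)\}\,d\nu, \tag{10}$$
and the integrand is nonnegative. Thus $\mathcal E(\eta,u)\ge\mathcal E(e,u)\ge0$, and (6) gives
$$\mathcal E(e,u)+\lambda K\le s. \tag{11}$$

**Step 3: the size of $e$.** Fix $0<\kappa\le\lambda/8$. By (10) and (11), the set where $q(F)\ge\kappa$ and $|k(F)|\le q(F)/2$ contributes at most $s/(2\kappa)$ to $\|e\|_1$. Since $|e|\le1$, it remains to bound the measure of its complement.

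Integration by parts gives $|k(z)|\le\int|\dot h(z-y)|M(y)\,dy$. If $z$ lies in a unit interval $A$, then $q(z)\ge h(1)\nu(F\in A)$. Therefore, for every $y$,
$$\int\frac{|\dot h(F-y)|}{q(F)}\,d\nu\le\frac1{h(1)}\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|\dot h|\lesssim1 .$$
Markov's inequality and (11) now give
$$\nu\{|k(F)|>q(F)/2\}\lesssim K\le s/\lambda .$$

Next let $A=\{q(F)<\kappa,\ |F-\bar F|\ge1\}$, and take $v=-\operatorname{sign}(F-\bar F)1_A$ in (6). Since $|L\eta|\le4q(F)$, we obtain $(\lambda-4\kappa)\mu(A)\le s$. Hence $\mu(A)\le2s/\lambda$.

Finally, if $q(z)<\kappa$ for some $z$ with $|z-\bar F|<1$, then $\nu(|F-\bar F|<1)\le\kappa/h(2)$. Altogether,
$$\|e\|_1\lesssim s/\kappa+s/\lambda+\kappa .$$
Take $\kappa=\lambda/8$ for the stated bound, and let $\kappa\to0$ when $s=0$. The inequality $I\le\|e\|_1$ follows because $(\eta'-\eta)_+\le|e|+|e'|$ when $F>F'$. ∎

**Lemma 5.** $\Delta(F)\lesssim\sqrt\lambda+s/\lambda$.

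*Proof.* Let $R=\lambda^{-1/4}$, and let
$$r(x)=\nu\{\eta<\eta(x)\}+\tfrac12\nu\{\eta=\eta(x)\}$$
be the mid-rank of $\eta(x)$ in the band. The function $v=Rr-F_R$ is admissible, and $\|v\|_\infty\le2R$. For $\eta>\eta'$,
$$H(F'-F)\le H\{-R(r-r')\}+h(F-F')(v-v')+1\{F<F'\}. \tag{12}$$
If $F<F'$, this holds because $v\ge v'$. If $F\ge F'$, it follows from the tangent inequality for the concave function $H$ on $[0,\infty)$, together with $F_R-F_R'\le F-F'$.

Multiplying (12) by $4(\eta-\eta')$ and integrating gives
$$\Delta(F)\le4\iint_{\eta>\eta'}(\eta-\eta')H\{-R(r-r')\}\,d\nu\,d\nu'+\mathcal E(\eta,v)+4I .$$

To bound the first term, represent $\eta$ under $\nu$ by its quantile function $\xi$ on $[0,\mu(B)]$. Then $r$ is the midpoint of the corresponding level interval of $\xi$. Consequently $r-r'\ge(t-t')/2$ whenever $\xi(t)>\xi(t')$. Also,
$$\int_0^{\mu(B)-z}\{\xi(t+z)-\xi(t)\}\,dt\le z .$$
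The first term is therefore at most $4\int_0^\infty zH(-Rz/2)\,dz\lesssim R^{-2}$.

For the second term, note that $(F-\bar F)v\le R^2/4$. Indeed, this product is nonpositive if $|F-\bar F|>R$, and is otherwise at most $R|F-\bar F|-|F-\bar F|^2$. So (6) gives $\mathcal E(\eta,v)\le\lambda R^2/4+2Rs$. Lemma 4 bounds the third term. ∎

**Lemma 6.** *We have*
$$N(T,B)+N(B,D)\lesssim\sqrt\lambda+s/(\lambda\rho).$$
*If $s=0$, both terms on the left vanish, $F=c_2$ on $D$, and $F=c_1$ on $T$.*

*Proof.* We treat $N(B,D)$. The argument for $N(T,B)$ is the same after reversing the orders of $F$ and $\eta$ and using the second exchange in Lemma 1(c).

We first show that, if $S>0$,
$$N(B,D)\le s/(\lambda S)+\|e\|_1. \tag{13}$$

Suppose $u=1$ almost everywhere on $B\cap Z_2$, which includes the case where that set is null. Then $u+1_D$ is admissible and has norm at most 1. By (6) and Lemma 4,
$$s\ge-\lambda\operatorname{Cov}(F,1_D)=\lambda\int_D\int_{D^c}(F'-F)\,d\mu'\,d\mu\ge\lambda\mu(D)S .$$
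Since $N(B,D)\le\mu(D)$, this gives (13).

Otherwise, (9) shows that $e(z)\le0$ on a non-null set of points $z\in B\cap Z_2$. For such $z$, for $x'\in D\cap Z_2$ and for $x\in B\setminus Z_2$,
$$\eta(x')\le\eta(z)\le\phi(z)\le\phi(x).$$
Thus $\{\eta(x')-\eta(x)\}_+\le|e(x)|$. Pairs with both points in $Z_2$ contribute nothing, because $\eta$ is admissible. Hence $N(B,D)\le\mu(F<c_2)+\|e\|_1$, and (8) completes the proof of (13).

If $s=0$, then (8) gives $F=c_2$ on $D$. It follows that $N(B,D)=0$, by (13) if $S>0$ and by the admissibility of $\eta$ if $S=0$.

For general $s$, put $Y=\{|F-c_2|\le\rho\}$ and consider two cases.

**Case 1: $G_0(B\setminus Y)\ge a/2$.** Then $S\ge a\rho/4$, and the bound follows from (13) and Lemma 4.

**Case 2: $G_0(B\cap Y)\ge a/2$.** Let $\tilde F=c_2$ on $Y$ and $\tilde F=F$ elsewhere. This is a nondecreasing transformation of $F$, so $w$ remains a split. Also $\|\tilde F-F\|_\infty\le\rho$.

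We claim that $\Delta(\tilde F)\lesssim\Delta(F)$. Consider a pair in $B$ with $\eta>\eta'$.

- If both points lie in $Y$, then $H(F'-F)\ge H(-1)$.
- If exactly one lies in $Y$ and $F>F'$, their distance does not decrease.
- If exactly one lies in $Y$ and $F<F'$, then $H(F'-F)\ge1/2$.
- If neither lies in $Y$, their scores are unchanged.

In every case $H(\tilde F'-\tilde F)\lesssim H(F'-F)$, which proves the claim.

The penalty increases by at most $\lambda\rho E|F-\bar F|+\lambda\rho^2/2$. Lemmas 2 and 5 and (7) therefore give
$$J(F,w)-J(\tilde F,w)\lesssim\sqrt\lambda+s/\lambda .$$
Now apply Lemma 1(c) to $\tilde F$ at the level $c_2$. Since $\int_BH(c_2-\tilde F)\,dG_0\ge a/4$, the exchange gains at least $aN_Y/2$, where $N_Y=N(B\cap Y,D\cap Y)$. By (5),
$$N_Y\lesssim\sqrt\lambda+s/\lambda .$$

To compare a point of $D\cap Y$ with a point of $B\setminus Y$, use the triangle inequality through a point of $B\cap Y$. That set has $\mu$-measure at least $a/4$, so
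$$N(B,D)\le\mu(F<c_2-\rho)+N_Y+\frac4a(N_Y+I).$$
By (8), the first term is at most $2s/(a\lambda\rho)$. Lemma 4 bounds $I$. ∎

#### Proof of Theorem 1

Only the last inequality of (3) remains. Write $\Gamma=\Gamma_\delta(F,w)$ and $\rho=\delta/3$.

We use Ekeland's principle [15] in the following form. Let $\Psi$ be upper semicontinuous on a complete metric space, and suppose $\Psi(x)\ge\sup\Psi-\Gamma$. Then there is a point $x_*$ within distance $\rho$ of $x$ such that
$$\Psi(y)\le\Psi(x_*)+(\Gamma/\rho)\operatorname{dist}(y,x_*)\qquad\text{for all }y.$$

Apply it to $\bar J$ on the closed ball of radius $2\rho$ about $F$ in the supremum norm. We obtain a score $F_*$ with $\|F_*-F\|_\infty\le\rho$ that satisfies (5) with $s=\Gamma/\rho$. Choose a partition $w_*$ attaining $\bar J(F_*)$. Lemmas 2, 5 and 6 give
$$\mathrm{pAUC}^*-\mathrm{pAUC}_H(F_*,w_*)\lesssim\sqrt\lambda+\Gamma/(\lambda\rho^2).$$

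We also have $J(F_*,w_*)\le J(F,w)+\Gamma$ and $\operatorname{Var}F_*-\operatorname{Var}F\le2\rho E|F_*-\bar F_*|$. Therefore
$$\mathrm{pAUC}_H(F_*,w_*)-\mathrm{pAUC}_H(F,w)\le\Gamma+\lambda\rho E|F_*-\bar F_*| .$$
Inequality (7), applied to $F_*$, finishes the proof. ∎

#### Proof of Theorem 2

**Step 1: structure of a local maximum.** Let $(F,w)$ be a local maximum, and suppose first that $w$ is a partition. Then (5) holds with $s=0$ and some $\rho>0$. By Lemmas 4 and 6, $w$ is a split of $\eta$, no pair in $B$ is misordered, $F=c_2$ on $D$, and $F=c_1$ on $T$.

The score is bounded. To see this, apply (6) to
$$v=-\operatorname{sign}(F-\bar F)\,1\{\lambda|F-\bar F|>4h(0)\}$$
and use $|L\eta|\le4h(0)$. The set in the indicator must be null.

Let $\mathcal C_w$ be the convex set of bounded scores that have $w$ as a split and misorder no pair in $B$. For these scores the arguments of $H$ in (4) are nonnegative. Hence $J(\cdot,w)$ is concave on $\mathcal C_w$, and the variance makes it strictly concave modulo constants. So $F$ is its unique maximizer on $\mathcal C_w$, up to a constant.

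Replace $F$ on $B$ by its conditional mean given $\eta$ under $\nu$. This is a nondecreasing function of $\eta$. Then truncate the resulting score, on the whole space, to the interval spanned by its values on $B$. The new score lies in $\mathcal C_w$. By Jensen's inequality, (4) has not decreased. The variance has strictly decreased unless $F$ was already a function of $\eta$ on $B$.

Therefore $F$ is a nondecreasing function of $\eta$ on $B$. Since $F=c_2$ on $D$ and $F=c_1$ on $T$, we have $F=f(\eta)$ everywhere, for a bounded nondecreasing $f$.

If $w$ is not a partition, replace it by one using Lemma 1(a). The conclusion about $F$ follows. The tests $w_T$ and $w_T+w_B$ have the same sizes and powers as their replacements, so they are most powerful. By the Neyman–Pearson lemma, $w$ is a split of $\eta$.

**Step 2: uniqueness.** If $f$ is bounded and nondecreasing, every split of $\eta$ is a split of $f(\eta)$. The value of $J$ is the same for all these splits, and is determined by $f$ and the distribution of $\eta$. By Step 1, every local maximum maximizes this value over $f$. Strict concavity shows that any two local maxima have the same score, up to a constant.

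**Step 3: existence.** For a partition, $J$ depends only on the joint distribution of $\eta$, $F$ and the group label. Consider all distributions on $[0,1]\times\mathbb R\times\{T,B,D\}$ that have the given $\eta$-marginal, a finite second moment for $F$, and satisfy the size and order constraints of a split.

Take a maximizing sequence for $J$ in this class, with $F$ centred and $J\ge0$. Its variances are at most $2/\lambda$, so a subsequence converges weakly. The size constraints and the approximate pAUC involve integrals of bounded continuous functions, and so pass to the limit. The order constraints say that an open set of pairs is null, so they also pass to the limit. The second moment is lower semicontinuous. The limit is therefore a maximizer in the class.

Multiply this distribution by the uniform distribution on $[0,1]$ to obtain an atomless space. The coordinate score and partition form a global maximum on that space, because every competitor with a partition has its distribution in the class. Step 1 applies there. It shows that the score is $f(\eta)$ for a bounded nondecreasing $f$, and that the partition is a split of $\eta$. By Step 2, $f(\eta)$ with any split of $\eta$ attains the same value on the original space. It is a global maximum there.

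Writing $f(\eta)=f_\lambda(\Lambda)$ and combining the three steps proves the equivalences. ∎

#### Proof of Corollary 1

Since $J\le1$ and $J(F_0,w_0)\ge-\lambda\operatorname{Var}(F_0)/2$, summation gives
$$\theta\sum_{k\ge0}\Gamma_\delta(F_k,w_k)\le1+\lambda\operatorname{Var}(F_0).$$
In particular the local gains tend to zero. Both conclusions follow from (3). ∎

### Additional file 2: Proofs of Propositions 1 and 2

#### Proof of Proposition 1

(a) Choose a set $A$ with $G_0(A)=\varepsilon$. Let $\Lambda=2$ on $A$ and $\Lambda=\Lambda_0=(1-2\varepsilon)/(1-\varepsilon)$ elsewhere, so that $\mu(A)=3\varepsilon/2$. Take $F=-2\delta1_A$, with any split.

Every score at distance less than $\delta$ from $F$ ranks $A$ below its complement. Since $G_0(A^c)>\alpha_2$, every split of such a score puts $A$ in the bottom group. Its exact and approximate pAUC therefore both equal $\Lambda_0(\alpha_2^2-\alpha_1^2)/2$. As $\mathrm{pAUC}^*\ge(\alpha_2^2-\alpha_1^2)/2$ and $1-\Lambda_0\ge\varepsilon$, the loss is at least $a^2\varepsilon/2$. Only the penalty can improve, so
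$$\Gamma_\delta\le\tfrac\lambda2\operatorname{Var}F\le3\varepsilon\lambda\delta^2 .$$

Now take $F=-b1_A$ for any $b>0$. The loss is the same. For $\delta\le b/2$,
$$\Gamma_\delta\le\lambda\delta E|F-\bar F|\le3\varepsilon\lambda b\delta .$$
Letting $b\to0$ proves the last assertion.

(b) Here $\mu$ is uniform and $\eta(x)=x$. For $R=\lambda^{-1/4}$, Lemma 2 gives
$$\mathrm{pAUC}^*-J(R\eta,w)\le4\int_0^\infty zH(-Rz)\,dz+\lambda R^2/2\lesssim\sqrt\lambda ,$$
where $w$ is the split of $\eta$. Since $\mathrm{pAUC}_H\le\mathrm{pAUC}^*$, a maximizer $F$ satisfies $\operatorname{Var}F\lesssim\lambda^{-1/2}$.

By Chebyshev's inequality, a part of the band of measure at least $a/4$ has its scores in $n\lesssim\lambda^{-1/4}$ disjoint unit intervals. Let $m_1,\dots,m_n$ be the measures of the corresponding pieces of the band. On any subset of $(0,1)$ of measure $m$,
$$\iint_{x>x'}(x-x')\,dx\,dx'\ge m^3/6 .$$
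Hence
$$\mathrm{pAUC}^*-\mathrm{pAUC}_H\ge\Delta(F)\ge\tfrac23H(-1)\sum_jm_j^3\ge\tfrac23H(-1)\frac{(a/4)^3}{n^2}\ge c\sqrt\lambda .\qquad∎$$

#### Proof of Proposition 2

Choose $\beta\in(\alpha_2,1)$. Let $g_0$ be uniform on $[0,1]$, let $g_1$ be uniform on $[\beta,1]$, and take $F(x)=-x$. Any score at distance less than $(\beta-\alpha_2)/2$ from $F$ ranks $[0,\alpha_2]$ above $[\beta,1]$. All cases then lie in the bottom group, so the exact and approximate pAUC of that score are zero. The curvature penalty is nonnegative and vanishes at $F$. Thus $F$ is a local maximum. ∎

## References

1. Dodd LE, Pepe MS: **Partial AUC estimation and regression.** *Biometrics* 2003, **59**:614-623.
2. McIntosh MW, Pepe MS: **Combining several screening tests: optimality of the risk score.** *Biometrics* 2002, **58**:657-664.
3. Eguchi S, Copas J: **A class of logistic-type discriminant functions.** *Biometrika* 2002, **89**:1-22.
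4. Ma S, Huang J: **Regularized ROC method for disease classification and biomarker selection with microarray data.** *Bioinformatics* 2005, **21**:4356-4362.
5. Komori O, Eguchi S: **A boosting method for maximizing the partial area under the ROC curve.** *BMC Bioinformatics* 2010, **11**:314.
6. Gao W, Zhou ZH: **On the consistency of AUC pairwise optimization.** *IJCAI* 2015. arXiv:1208.0645.
7. Charoenphakdee N, Lee J, Sugiyama M: **On symmetric losses for learning from corrupted labels.** *ICML* 2019. arXiv:1901.09314.
8. Mao A, Mohri M, Zhong Y: **H-consistency bounds for pairwise misranking loss surrogates.** *ICML* 2023.
9. Narasimhan H, Agarwal S: **Support vector algorithms for optimizing the partial area under the ROC curve.** *Neural Computation* 2017. arXiv:1605.04337.
10. Yao Y, Lin Q, Yang T: **Large-scale optimization of partial AUC in a range of false positive rates.** *NeurIPS* 2022. arXiv:2203.01505.
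11. Zhu D, Li G, Wang B, Wu X, Yang T: **When AUC meets DRO: optimizing partial AUC for deep learning with non-convex convergence guarantee.** *ICML* 2022. arXiv:2203.00176.
12. Chen J, Yang Z, Bao S, Xu Q, Huang Q: **Pairwise AUC optimization needs corrective power: a unified view.** 2026. arXiv:2610.21743.
13. Atkins JE, Boman EG, Hendrickson B: **A spectral algorithm for seriation and the consecutive ones problem.** *SIAM Journal on Computing* 1998, **28**:297-310.
14. Ouhabaz EM: **Invariance of closed convex sets and domination criteria for semigroups.** *Potential Analysis* 1996, **5**:611-625.
15. Ekeland I: **On the variational principle.** *Journal of Mathematical Analysis and Applications* 1974, **47**:324-353.
16. Dvoretzky A, Wald A, Wolfowitz J: **Relations among certain ranges of vector measures.** *Pacific Journal of Mathematics* 1951, **1**:59-74.
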